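# The Windy Postman Problem with Demands: The Factor 2 Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaragoza Martínez (2005) extended the odd-cut relaxation of the windy postman problem to polyhedra $O(G,l,b)$, with lower bounds $l$ on the edges and demands $b$ on the vertices. He proved that they are all integral exactly when $G$ is series-parallel. On arbitrary graphs, a rounding argument of Win loses at most a factor 2 without using any odd-cut constraint. We prove that this factor cannot be improved when nonzero demands are allowed. First, the integrality gap of $O(G,l,b)$ approaches 2 on graphs that become series-parallel when one vertex is deleted. Second, on general graphs it is NP-hard to approximate the integer optimum within any constant below 2. Both results hold with $l=\mathbf 1$ and costs in $\{0,1\}$. As a consequence, 2 is also the exact approximation threshold for closed windy postman tours when a single edge may be traversed at most a given number $k\ge2$ of times.

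**Keywords:** windy postman problem, odd-cut constraints, integrality gap, hardness of approximation

## 1 Preliminaries

Each edge $e$ of an undirected graph $G=(V,E)$ gives rise to two opposite arcs $e^+$ and $e^-$. For $S\subseteq V$, we write $\delta(S)$ for the set of edges with exactly one end in $S$, and $\delta^{\rm in}(S)$ and $\delta^{\rm out}(S)$ for the sets of arcs entering and leaving $S$. A graph is *series-parallel* if it has no $K_4$ minor. A *windy postman tour* of a connected graph is a closed walk that uses each edge at least once, in either direction. We put $x(S)=\sum_{s\in S}x_s$ and $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$.

## 2 The Windy Postman Problem with Demands

Let $l\in\mathbb Z_+^E$, and let $b\in\mathbb Z^V$ sum to zero on each component of $G$. We denote by $Q(G,l,b)$ the polyhedron defined by

$$x(\delta^{\rm in}(v))-x(\delta^{\rm out}(v))=b_v\quad\text{for all }v\in V,\tag{1}$$

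$$x_{e^+}+x_{e^-}\ge l_e,\qquad x_{e^+},x_{e^-}\ge0\quad\text{for all }e\in E.\tag{2}$$

A set $S\subseteq V$ is *odd* if $b(S)+l(\delta(S))$ is odd. By parity, all integral points of $Q(G,l,b)$ satisfy the *odd-cut constraints*

$$\sum_{e\in\delta(S)}(x_{e^+}+x_{e^-}-l_e)\ge1\quad\text{for all odd }S\subseteq V.\tag{3}$$

The polyhedron defined by (1)–(3) is $O(G,l,b)$. For nonnegative rational arc costs $c$, let $\mathrm{LP}(G,l,b,c)$ be the minimum of $c^\top x$ over $O(G,l,b)$, and let $\mathrm{WPP}(G,l,b,c)$ be the minimum over its integral points. The *integrality gap* on a class of graphs is the supremum of $\mathrm{WPP}/\mathrm{LP}$ over all instances on those graphs with $\mathrm{LP}>0$.

For connected $G$, the case $l=\mathbf 1$, $b=0$ is the windy postman problem of Minieka (1979), which Guan (1984) showed to be NP-hard. Its odd-cut relaxation was studied by Win (1987, 1989) and by Grötschel and Win (1992). Further valid inequalities appear in Corberán et al. (2006, 2012). The parameters $l$ and $b$ were used by Zaragoza Martínez (2005) to settle a conjecture of Win, through the following result.

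**Theorem 1 (Zaragoza Martínez)** *The polyhedron $O(G,l,b)$ is integral for all $l$ and $b$ if and only if $G$ is series-parallel.*

We ask whether an approximate version of Theorem 1 holds for other graphs. The benchmark is the 2-approximation of Win (1989). His argument extends to the present setting, and we include it in the form that we need.

**Theorem 2 (after Win)** *One can find in polynomial time an integral point of $Q(G,l,b)$ whose cost is at most twice the minimum over $Q(G,l,b)$. This remains true if constraints $x_{e^+}+x_{e^-}\le k_e$, with integers $k_e>l_e$, are added for some edges, provided the polyhedron stays nonempty.*

**Proof.** For real $y$, put $m_e(y)=\max\{l_e,|y|\}$ and

$$\varphi_e(y)=c_{e^+}\frac{m_e(y)+y}{2}+c_{e^-}\frac{m_e(y)-y}{2}.$$

If $x$ is feasible, then $y_e=x_{e^+}-x_{e^-}$ defines a flow with demands $b$, unrestricted in sign, with $|y_e|\le k_e$ wherever $k_e$ is given. Moreover, $c^\top x\ge\sum_e\varphi_e(y_e)$.

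Each $\varphi_e$ is nonnegative, convex and piecewise linear, with breakpoints only at $\pm l_e$. A minimum cost flow computation therefore gives an integral minimizer $y$ of $\sum_e\varphi_e(y_e)$ among all such flows. Set $x_{e^\pm}=\lceil (m_e(y_e)\pm y_e)/2\rceil$. The two numbers being rounded are nonnegative multiples of $\frac12$ that differ by an integer. Hence rounding preserves their difference and at most doubles each of them. Finally, $l_e\le x_{e^+}+x_{e^-}\le\max\{l_e+1,|y_e|\}$. □

For $l=\mathbf 1$, better factors are known when either the demands or the wind are absent. Raghavachari and Veerasamy (1999) obtained $\frac32$ for $b=0$. Zaragoza Martínez (2003) obtained $\frac43$ for symmetric costs and arbitrary $b$, which is his edges postman problem. The same thesis proves that the *extra* cost of a mixed postman tour is hard to approximate. That objective omits the cost of one traversal of every edge and arc, whereas we deal with the total cost.

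We show that, with both demands and wind, Theorem 2 is best possible. This holds for the integrality gap one vertex away from series-parallel graphs (Theorem 5). Unless P = NP, it also holds for all polynomial-time algorithms on general graphs (Theorem 11).

## 3 Toll Networks

Both constructions are easier to describe as flow problems. A *toll network* $N$ is an acyclic directed graph $(W,A)$ without isolated vertices, together with demands $\beta\in\mathbb Z^W$ and a set $D\subseteq A$ of *toll arcs*. The remaining arcs are *free*. The capacity $\kappa_a$ is 2 for a toll arc and 1 for a free arc.

A *flow* in $N$ is a vector $f\in\mathbb R^A$ with $0\le f\le\kappa$ whose inflow minus outflow at each $v$ is $\beta_v$. We only consider networks that have an integral flow. The *charge* of an integral flow is the number of toll arcs that it uses, that is, $\sum_{a\in D}\lceil f_a/2\rceil$. Let $\mathrm{ch}(N)$ be the minimum charge.

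We turn $N$ into a postman instance $(G_N,\mathbf 1,b,c)$. Put $M=|D|+1$. Replace each arc $a=(u,v)$ by an undirected path $P_a$ from $u$ to $v$, on which all arcs $e^+$ point towards $v$. The path consists of the following edges, in this order. Each edge also receives an *offset* $o_e$.

| Kind of edge | Number in $P_a$ | $(c_{e^+},c_{e^-})$ | $o_e$ |
|---|---|---|---|
| floor | $M$ | $(0,1)$ | $1$ |
| ceiling | $M$ | $(1,0)$ | $-\kappa_a-1$ |
| meter | 1 if $a\in D$, otherwise 0 | $(1,0)$ | $-1$ |

Extend $\beta$ by zero to the new vertices, and define

$$b_v=\beta_v+\sum_{e^+\text{ enters }v}o_e-\sum_{e^+\text{ leaves }v}o_e.\tag{4}$$

Then $x$ satisfies (1) if and only if there is $f\in\mathbb R^A$, with inflow minus outflow equal to $\beta$, such that

$$x_{e^+}-x_{e^-}=f_a+o_e\quad\text{for all }a\in A\text{ and }e\in P_a.\tag{5}$$

Given a flow $f$ in $N$, define $x^f$ on $P_a$ by

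$$(x^f_{e^+},x^f_{e^-})=\begin{cases}(1+f_a,\ 0)&\text{on floor edges},\\ (0,\ 1+\kappa_a-f_a)&\text{on ceiling edges},\\ (f_a/2,\ 1-f_a/2)&\text{on the meter edge}.\end{cases}$$

This vector satisfies (2) and (5). Thus $x^f\in Q(G_N,\mathbf 1,b)$, and its cost is $f(D)/2$.

**Lemma 3** $\mathrm{WPP}(G_N,\mathbf 1,b,c)=\mathrm{ch}(N)$.

**Proof.** Let $f$ be an integral flow. The only fractional pairs in $x^f$ are $(\frac12,\frac12)$, on the meter edges of toll arcs with $f_a=1$. Replacing them by $(1,1)$ gives an integral point whose cost is the charge of $f$. Hence $\mathrm{WPP}\le\mathrm{ch}(N)<M$.

Conversely, let $x$ be an optimal integral point, and let $f$ be the integral vector given by (5). If $f_a\le-1$, then each floor edge of $P_a$ has $x_{e^+}\le x_{e^-}$, and so $x_{e^-}\ge1$. If $f_a\ge\kappa_a+1$, then each ceiling edge of $P_a$ has $x_{e^+}\ge x_{e^-}$, and so $x_{e^+}\ge1$. In both cases $c^\top x\ge M$, which is impossible. Therefore $f$ is a flow in $N$.

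On the meter edge of a toll arc $a$, adding $x_{e^+}+x_{e^-}\ge1$ to (5) gives $2x_{e^+}\ge f_a$. So $c^\top x$ is at least the charge of $f$. □

**Lemma 4** *Suppose that all entries of $\beta$ are even. Let $f$ be a flow in $N$, and suppose that the free arcs can be partitioned into cycles of the underlying undirected graph, with $f$ constant on each cycle. Then $x^f\in O(G_N,\mathbf 1,b)$.*

**Proof.** By (4), every set $S$ of vertices of $G_N$ satisfies

$$b(S)+|\delta(S)|\equiv\sum_{e\in\delta(S)}(o_e+1)\pmod 2 .$$

The number $o_e+1$ is odd exactly when $e$ is a ceiling edge of a free arc.

Let $S$ be odd. Then one of the given cycles, viewed in $G_N$, has an odd number of ceiling edges in $\delta(S)$. This cycle has no meter edges and meets $\delta(S)$ in an even number of edges. So it also has a floor edge in $\delta(S)$. Let $\theta$ be the value of $f$ on the cycle. The floor edge contributes $\theta$ to the left side of (3), and a ceiling edge contributes $1-\theta$. All other terms are nonnegative. □

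## 4 One Vertex Beyond Series-Parallel Graphs

We define toll networks $N_k$, each with a source $s$ and a sink $t$. The network $N_1$ is a single toll arc $(s,t)$. To obtain $N_{k+1}$:

1. Take two copies of $N_k$, identify their sources into one vertex $s$, and rename their sinks $u_1$ and $u_2$.
2. Add vertices $v_1,v_2$ and the four free arcs $(u_i,v_j)$.
3. Add a vertex $t$ and the two toll arcs $(v_1,t)$ and $(v_2,t)$.

The demands are $\beta_s=-2$, $\beta_t=2$, and zero elsewhere.

**Theorem 5** *For every $k\ge1$ there are a graph $G$ with a vertex $s$, demands $b$, and costs $c$ in $\{0,1\}$ such that $G-s$ is series-parallel and*

$$\mathrm{LP}(G,\mathbf 1,b,c)\le k,\qquad \mathrm{WPP}(G,\mathbf 1,b,c)=2k-1 .$$

*Hence the integrality gap of $O(G,l,b)$ is exactly 2 on the graphs that become series-parallel after deleting one vertex. The same holds on the graphs of treewidth at most 3.*

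**Proof.** Let $G=G_{N_k}$. The graph underlying $N_1-s$ is a single vertex. By induction, for $k\ge2$ every block of the graph underlying $N_k-s$ is a $K_{2,3}$: the block added in the last step has sides $\{v_1,v_2\}$ and $\{u_1,u_2,t\}$. The graph $G-s$ arises from this graph by subdividing edges and attaching pendant paths. So it has no $K_4$ minor.

Every directed path from $s$ to $t$ in $N_k$ contains exactly $k$ toll arcs. Hence every flow $f$ has $f(D)=2k$.

*The fractional point.* We send an amount $\theta\le2$ through the network recursively. In $N_1$ there is only one way to do so. In $N_{k+1}$, we send $\theta/2$ through each copy of $N_k$, then $\theta/4$ on each new free arc, and $\theta/2$ on each new toll arc. For $\theta=2$ this gives a flow $f$. The free arcs are partitioned into 4-cycles $u_1v_1u_2v_2$, on each of which $f$ is constant. By Lemma 4, $\mathrm{LP}\le f(D)/2=k$.

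*The integer optimum.* We claim that an integral flow has value 2 on at most one toll arc. This is clear for $N_1$. In $N_{k+1}$ there are two cases.

- Each copy of $N_k$ carries one unit. Then no arc of either copy has value 2, and at most one of the two new toll arcs does.
- One copy carries both units. They leave it on different free arcs, so both new toll arcs have value 1. The other copy is unused, and the claim follows by induction.

Since $f(D)=2k$, every integral flow has charge at least $2k-1$. Equality holds for $k=1$. For $k\ge2$ it is attained by sending one unit through each copy and both units through $v_1$. Lemma 3 gives $\mathrm{WPP}=2k-1$.

The gap is at most 2 on all graphs by Theorem 2. Finally, $G-s$ has treewidth at most 2, so $G$ has treewidth at most 3. □

## 5 Hardness of Approximation

Theorem 5 leaves open whether another relaxation, or another kind of algorithm, could do better. To exclude this, we build networks with two possible behaviours. Either the units of flow can share all their toll arcs in pairs, or they can share almost none.

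Our reduction starts from label cover. Such reductions are known for flows with fixed charges and large capacities; see Chakrabarty et al. (2015). Hardness factors tending to 2 are also known for disjoint paths in layered graphs under a different objective, minimum power (arXiv:2111.04011). Our arrangement of the layers follows the multilayered construction of Khot (2002) and Dinur et al. (2005).

The difficulty with capacity 2 is that any two units that meet obtain the full discount, and may then exchange their routes. We handle this with a switching network whose depth does not depend on the parameters of label cover.

### Label cover

A *label cover instance* is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$, where $\Sigma$ is a finite set. A labeling of the vertices by elements of $\Sigma$ *satisfies* $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The *value* of the instance is the largest fraction of edges satisfied by a labeling. We use the PCP theorem and parallel repetition, in the regular form of Feige (1998).

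**Theorem 6 (Arora et al. 1998; Raz 1998; Feige 1998)** *For every $\eta>0$ there are a finite set $\Sigma$ and integers $d_1,d_2$ with the following property. For instances over $\Sigma$ with all left degrees $d_1$ and all right degrees $d_2$, it is NP-hard to distinguish value 1 from value at most $\eta$.*

Replace each left vertex by $d_1$ copies and each right vertex by $d_2$ copies. Replace each edge by all edges between the copies of its ends, with the same map. The value does not decrease, since copies may share a label. It does not increase, since an original vertex may take the label of a random copy.

The new graph is regular of degree $d=d_1d_2$, so it splits into $d$ perfect matchings. We may therefore identify both sides with one set $U$, and describe the instance by permutations $\rho_1,\dots,\rho_d$ of $U$ and maps $\pi_{u,h}:\Sigma\to\Sigma$ for $(u,h)\in U\times[d]$. Labelings $\alpha,\alpha':U\to\Sigma$ of the two sides satisfy $(u,h)$ when

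$$\pi_{u,h}(\alpha(u))=\alpha'(\rho_h(u)).$$

Fix an integer $r\ge3$ and put

$$\gamma=\frac1{12r^22^r},\qquad K=2^{r(r+1)},\qquad R=\frac{2K}{\gamma},\qquad \eta=\frac1{r^2(r+1)KR^2}.\tag{6}$$

Take $\Sigma$ and $d$ as above for this $\eta$, and then put $n=2Kd^{2r}$. All these quantities depend only on $r$.

### Switches

The elements of $[n]$ are called *ports*. A *switch* is a sequence $\mu_1,\dots,\mu_r$ of partitions of $[n]$ into pairs. We write $\mu_t(p)$ for the partner of $p$ in $\mu_t$.

A *route* is a sequence $(p_0,\dots,p_r)$ of ports with $p_t\in\{p_{t-1},\mu_t(p_{t-1})\}$ for all $t\in[r]$. In *round* $t$, it *uses* the pair of $\mu_t$ that contains $p_{t-1}$. A route is determined by $p_0$ and by a word in $\{0,1\}^r$ recording the rounds in which the port changes.

Routes are *disjoint* if, for each $t$, their ports $p_t$ are distinct. A *meeting* is a round together with a pair that two of the routes use in that round. The next lemma is proved by a counting argument of the kind used for expanders since Pinsker (1973).

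**Lemma 7** *There is a switch in which any $m\le\gamma n$ disjoint routes have at most $2m$ meetings.*

**Proof.** Choose $\mu_1,\dots,\mu_r$ independently and uniformly at random. Fix $1\le m\le\gamma n$, a set $X_0$ of $m$ initial ports, and a word for each of them. Let $X_t$ be the set of ports occupied by the resulting routes after round $t$. It has at most $m$ elements and is determined by $\mu_1,\dots,\mu_t$. Let $Y_t$ be the number of pairs of $\mu_t$ contained in $X_{t-1}$. If the routes are disjoint, they have exactly $\sum_tY_t$ meetings.

Let $1\le y\le m/2$. There are at most $(m^2/2)^y/y!$ sets of $y$ disjoint pairs in $X_{t-1}$. Each is contained in $\mu_t$ with probability

$$\frac1{(n-1)(n-3)\cdots(n-2y+1)}\le\Big(\frac2n\Big)^y .$$

Therefore

$$\Pr[\,Y_t\ge y\mid\mu_1,\dots,\mu_{t-1}\,]\le\frac{(m^2/n)^y}{y!}.$$

This bound holds trivially for $y=0$ and for $y>m/2$.

If $\sum_tY_t\ge2m$, then there are integers $0\le y_t\le Y_t$ with sum $2m$. By successive conditioning and the multinomial theorem,

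$$\Pr\Big[\sum_tY_t\ge2m\Big]\le\sum_{y_1+\dots+y_r=2m}\ \prod_{t=1}^r\frac{(m^2/n)^{y_t}}{y_t!}=\frac{(rm^2/n)^{2m}}{(2m)!}\le\Big(\frac{\mathrm e\,rm}{2n}\Big)^{2m}.$$

There are at most $(\mathrm e n/m)^m2^{rm}$ choices of $X_0$ and the words. So the probability that the statement fails for this $m$ is at most

$$\Big(\frac{\mathrm e^3r^22^rm}{4n}\Big)^m\le\Big(\frac{\mathrm e^3}{48}\Big)^m<2^{-m}.$$

The sum of these bounds over $m$ is less than 1. □

Fix such a switch. Each unit of flow will pass through $r+1$ copies of it in succession, keeping its port between copies. Its choices form a word $\sigma\in\{0,1\}^{r(r+1)}$, and there are $K$ such words.

For $i\in[r]$, let $\tau_{\sigma,i}(p)$ be the port reached after the first $i$ copies, starting at $p$ and following $\sigma$. The map $\tau_{\sigma,i}$ is a composition of involutions $\mu_t$, so it is a permutation of $[n]$. Given colourings $\chi_1,\dots,\chi_r:[n]\to[d]$, put

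$$H(\sigma,p)=\big(\chi_1(\tau_{\sigma,1}(p)),\dots,\chi_r(\tau_{\sigma,r}(p))\big)\in[d]^r .$$

**Lemma 8** *The colourings can be chosen so that, for every word $\sigma$ and every $h\in[d]^r$, at most $2n/d^r$ ports $p$ satisfy $H(\sigma,p)=h$.*

**Proof.** Choose all values $\chi_i(p)$ independently and uniformly. Fix $\sigma$ and $h$. Since each $\tau_{\sigma,i}$ is a permutation, the $n$ vectors $H(\sigma,p)$ are independent and uniform in $[d]^r$. The number of them equal to $h$ has mean $n/d^r$ and variance at most $n/d^r$. By Chebyshev's inequality, it exceeds $2n/d^r$ with probability at most $d^r/n$. There are $Kd^r$ pairs $(\sigma,h)$, and $Kd^{2r}/n=\frac12$. □

Fix such colourings. The switch and the colourings are finite objects that do not depend on the label cover instance, so the reduction below is deterministic.

### The network

We realize the switch as a small network, called a *box*. It has a free arc $(t,p)$ for each $0\le t\le r$ and each port $p$. For each $t\in[r]$ and each pair $\{p,p'\}$ of $\mu_t$, it has one toll arc. The arcs $(t-1,p)$ and $(t-1,p')$ end at the tail of this toll arc, and the arcs $(t,p)$ and $(t,p')$ start at its head. The tail of $(0,p)$ is *entrance* $p$, and the head of $(r,p)$ is *exit* $p$.

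Directed paths from an entrance to an exit correspond to routes. Paths that share no free arc correspond to disjoint routes. By Lemma 7,

$$m\le\gamma n\text{ such paths use at least }(r-2)m\text{ distinct toll arcs of the box.}\tag{7}$$

The network $N$ has a box $B(i,q,\lambda)$ for each *layer* $i\in\{0,\dots,r\}$, each *question* $q\in U^r$, and each *answer* $\lambda\in\Sigma^r$. Put $F=n|U|^r$. We add the following vertices and free arcs.

1. For each $q\in U^r$ and each port $p$, there is a source $(q,p)$ with demand $-1$. It has an arc to entrance $p$ of $B(0,q,\lambda)$ for every $\lambda$.
2. For each $i\in[r]$ and all $q,\lambda,p$, there is a *link* of *colour* $h=\chi_i(p)$ from exit $p$ of $B(i-1,q,\lambda)$ to entrance $p$ of $B(i,q',\lambda')$. Here $q'$ and $\lambda'$ agree with $q$ and $\lambda$ outside coordinate $i$, and
$$q'_i=\rho_h(q_i),\qquad\lambda'_i=\pi_{q_i,h}(\lambda_i).$$
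3. There is one sink with demand $F$. It has an arc from every exit in layer $r$.

All other demands are zero. The network is acyclic, and its size is polynomial in $|U|$ for fixed $r$.

**Lemma 9** *The network $N$ always has an integral flow. If the label cover instance has value 1, then $\mathrm{ch}(N)\le\frac12r(r+1)F$.*

**Proof.** Take any labeling $\alpha:U\to\Sigma$. Send the unit of source $(q,p)$ to the box of layer 0 with question $q$ and answer $(\alpha(q_1),\dots,\alpha(q_r))$, and let it stay at port $p$ throughout.

For fixed $i$ and $p$, the map $q\mapsto q'$ defined by the links is a permutation of $U^r$. Thus, in each layer, every combination of a question and a port is taken by exactly one unit. No free arc carries more than one unit, and so no toll arc carries more than two. This gives an integral flow.

Now suppose that $\alpha$ and $\alpha'$ satisfy all constraints. By induction on $i$, a unit with question $q$ in layer $i$ has answer

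$$(\alpha'(q_1),\dots,\alpha'(q_i),\alpha(q_{i+1}),\dots,\alpha(q_r)).$$

So only one box is used for each layer and question. Each of these $(r+1)|U|^r$ boxes has $rn/2$ toll arcs. □

**Lemma 10** *If the label cover instance has value at most $\eta$, then $\mathrm{ch}(N)\ge(r-1)(r-2)F$.*

**Proof.** Decompose an integral flow into $F$ paths, one from each source to the sink. No two paths share a free arc, and each path visits exactly one box in each layer. Call a box *heavy* if more than $\gamma n$ paths visit it, and *light* otherwise. We show that few paths visit two heavy boxes.

*Types.* The *type* of a path is $(u,h)\in U^r\times[d]^r$, where $u$ is the question of its source and $h_i$ is the colour of its $i$-th link. A path that starts at $(u,p)$ and follows the word $\sigma$ has $h=H(\sigma,p)$. Different paths with the same $u$ start at different ports, and there are $K$ words. By Lemma 8,

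$$\text{at most }2Kn/d^r\text{ paths have any given type.}\tag{8}$$

The question of a path of type $(u,h)$ in layer $i$ is

$$q^i(u,h)=\big(\rho_{h_1}(u_1),\dots,\rho_{h_i}(u_i),u_{i+1},\dots,u_r\big).$$

Given $i$ and $q$, exactly $d^r$ types satisfy $q^i(u,h)=q$, one for each $h$. By (8), at most $2Kn$ paths have question $q$ in layer $i$. Hence the set

$$L_i(q)=\{\lambda\in\Sigma^r: B(i,q,\lambda)\text{ is heavy}\}$$

has at most $2K/\gamma=R$ elements.

*Two layers.* Fix $0\le i<j\le r$. Call a type $(u,h)$ *consistent* if there are $\lambda\in L_i(q^i(u,h))$ and $\lambda'\in L_j(q^j(u,h))$ with

$$\lambda'_j=\pi_{u_j,h_j}(\lambda_j).$$

Along a path, coordinate $j$ of the question and of the answer changes only at the $j$-th link. So a path that visits heavy boxes in both layers $i$ and $j$ has a consistent type.

We claim that at most a fraction $\eta R^2$ of all types are consistent. Fix $(u_k,h_k)$ for every $k\ne j$. This fixes all coordinates of $q^i(u,h)$ and $q^j(u,h)$ except the $j$-th, which equals $u_j$ and $\rho_{h_j}(u_j)$, respectively. For $w\in U$, let $q(w)$ and $q'(w)$ be these two questions with $w$ placed in coordinate $j$.

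Define $\alpha(w)$ as the $j$-th coordinate of a uniformly random element of $L_i(q(w))$. Define $\alpha'(w)$ in the same way from $L_j(q'(w))$. The choices are independent, and we use an arbitrary label when a set is empty.

If $(u_j,h_j)$ completes the fixed coordinates to a consistent type, then $\alpha$ and $\alpha'$ satisfy the constraint $(u_j,h_j)$ with probability at least $1/R^2$. On the other hand, the expected fraction of satisfied constraints is at most $\eta$. So at most a fraction $\eta R^2$ of the completions are consistent. Averaging over the fixed coordinates proves the claim.

By the claim and (8), the number of paths that visit heavy boxes in both layers $i$ and $j$ is at most

$$\eta R^2\cdot|U|^rd^r\cdot\frac{2Kn}{d^r}=2K\eta R^2F.$$

*The charge.* There are $r(r+1)/2$ pairs of layers. By (6), at most $r(r+1)K\eta R^2F=F/r$ paths visit two or more heavy boxes. Each of the other paths visits at least $r$ light boxes. The total number of visits to light boxes is therefore at least $r(1-1/r)F=(r-1)F$.

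Different boxes share no arcs. Summing (7) over the light boxes shows that the flow uses at least $(r-2)(r-1)F$ toll arcs. □

**Theorem 11** *Fix $0<\varepsilon<1$. Given a graph $G$, demands $b$, costs $c$ in $\{0,1\}$, and a positive integer $C$, it is NP-hard to distinguish*

$$\mathrm{WPP}(G,\mathbf 1,b,c)\le C\qquad\text{from}\qquad\mathrm{WPP}(G,\mathbf 1,b,c)>(2-\varepsilon)C .$$

**Proof.** Choose $r$ so that

$$\frac{2(r-1)(r-2)}{r(r+1)}>2-\varepsilon .$$

From an instance of Theorem 6, construct $N$ and then $(G_N,\mathbf 1,b,c)$, and put $C=\frac12r(r+1)F$. This takes polynomial time. By Lemmas 3 and 9, value 1 gives $\mathrm{WPP}\le C$. By Lemmas 3 and 10, value at most $\eta$ gives $\mathrm{WPP}\ge(r-1)(r-2)F>(2-\varepsilon)C$. □

## 6 Conclusions

Theorem 11 applies to every strengthening of $O(G,l,b)$ over which one can optimize in polynomial time.

**Corollary 12** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial-time computable bound $L$ satisfies $L\le\mathrm{WPP}(G,\mathbf 1,b,c)\le(2-\varepsilon)L$ for all $G$, $b$ and $c$.*

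**Proof.** The test $L\le C$ would distinguish the two cases of Theorem 11. □

The demands can also be traded for one side constraint on ordinary closed tours.

**Corollary 13** *Consider the problem of finding a cheapest windy postman tour that traverses one specified edge $e^*$ at most $k$ times, where the integer $k\ge2$ is part of the input. This problem has a polynomial-time 2-approximation algorithm. It is NP-hard to approximate within any constant below 2, even with costs in $\{0,1\}$.*

**Proof.** On a connected graph, the integral points of $Q(G,\mathbf 1,0)$ are exactly the traversal counts of windy postman tours, by Euler's theorem. So Theorem 2 gives the algorithm.

For the hardness, take an instance $(G_N,\mathbf 1,b,c)$ from the proof of Theorem 11. Its optimum is less than the number $M$ of Section 3. A *one-way path* from $u$ to $v$ is a path of $M$ new edges, with new inner vertices, in which each edge costs 0 towards $v$ and 1 towards $u$.

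Add two vertices $s$ and $t$, joined by an edge $e^*$ that costs 0 in both directions. For each $v$ with $b_v<0$, add $|b_v|$ one-way paths from $s$ to $v$. For each $v$ with $b_v>0$, add $b_v$ one-way paths from $v$ to $t$. Let $k$ be the sum of the positive entries of $b$. Then $k$ one-way paths leave $s$, and $k$ enter $t$.

On each $P_a$, the vertex between the floor edges and the ceiling edges has demand $\kappa_a+2\ge3$. Hence $k\ge2$, and the new graph is connected.

An integral point of $Q(G_N,\mathbf 1,b)$ extends to a tour of the same cost: use each one-way path once in its direction of cost zero, and use $e^*$ exactly $k$ times from $t$ to $s$.

Conversely, take a tour of cost less than $M$ that uses $e^*$ at most $k$ times. Its net flow along a one-way path is the same on all edges of that path. This net flow is at least 1, since otherwise all $M$ edges would be traversed backwards. The net flows on the $k$ paths leaving $s$ sum to the net flow on $e^*$ from $t$ to $s$, which is at most $k$. The same holds for the $k$ paths entering $t$. So every one-way path has net flow exactly 1, and the tour restricts to an integral point of $Q(G_N,\mathbf 1,b)$ of no larger cost. The two instances therefore have the same optimum. □

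Our lower bounds need either nonzero demands or the bounded edge. Without them, the factor $\frac32$ of Raghavachari and Veerasamy (1999) applies to windy postman tours. Theorem 11 concerns general graphs, and we do not claim it for the graphs of Theorem 5. The examples of Theorem 5 contain a $K_{3,3}$ minor when $k\ge3$, and we do not know whether the integrality gap of $O(G,l,b)$ on planar graphs is less than 2.

## References

*Activating $k$ disjoint $st$-paths in $n^{O(k)}$ time.* Preprint, arXiv:2111.04011, Section 5.2.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.

D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. *Algorithmica*, 72(2):493–514, 2015.

A. Corberán, I. Plana, and J. M. Sanchis. Zigzag inequalities: a new class of facet-inducing inequalities for arc routing problems. *Math. Programming*, 108:79–96, 2006.

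A. Corberán, M. Oswald, I. Plana, G. Reinelt, and J. M. Sanchis. New results on the windy postman problem. *Math. Programming*, 132:309–332, 2012.

I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34(5):1129–1146, 2005.

U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

M. Grötschel and Z. Win. A cutting plane algorithm for the windy postman problem. *Math. Programming*, 55:339–358, 1992.

M. G. Guan. On the windy postman problem. *Discrete Appl. Math.*, 9(1):41–46, 1984.

S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In *Proc. 43rd IEEE Symposium on Foundations of Computer Science*, 2002.

E. Minieka. The Chinese postman problem for mixed networks. *Management Sci.*, 25(7):643–648, 1979.

M. S. Pinsker. On the complexity of a concentrator. In *Proc. 7th International Teletraffic Congress*, 1973.

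B. Raghavachari and J. Veerasamy. Approximation algorithms for the asymmetric postman problem. In *Proc. 10th ACM–SIAM Symposium on Discrete Algorithms*, 1999.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.

Z. Win. *Contributions to Routing Problems*. PhD thesis, Universität Augsburg, 1987.

Z. Win. On the windy postman problem on Eulerian graphs. *Math. Programming*, 44:97–112, 1989.

F. J. Zaragoza Martínez. *Postman Problems on Mixed Graphs*. PhD thesis, University of Waterloo, 2003.

F. J. Zaragoza Martínez. The windy postman problem on series-parallel graphs. In *EuroComb 2005*, DMTCS Proc. AE, 161–166, 2005.
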